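# Generalization Bounds for Factorization Machines and MixFM via a Single Induction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factorization machines (FMs) are a standard tool for learning from sparse data. Wu et al. stated generalization bounds for FMs and for their Mixup variant, MixFM. We derive both bounds from one short induction and one use of McDiarmid's inequality. For FM, the argument also removes the dependence on the embedding size. For MixFM, the original proof rests on an incorrect rank estimate, and the outcome depends on how its range hypothesis is read. If every function in the class is assumed to take values in $[0,1]$, we prove the stated inequality, even with its complexity term deleted. If the class is merely restricted to its $[0,1]$-valued members, the inequality is false. For that reading we give a counterexample and a corrected bound.

**Index Terms:** Factorization machines, Mixup, generalization bounds.

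## 1 Introduction

Recommender systems work with long feature vectors in which few entries are nonzero. Factorization machines [2] handle such data by giving each feature an embedding and weighting each pair of features by an inner product. Since these models can have more parameters than training samples, useful guarantees should not grow with the number of features.

Wu et al. [1] stated two such guarantees. The first concerns FMs with bounded embeddings [1, Theorem 5.2 and Corollary 5.3]. The second concerns a function class motivated by training with Mixup [3], which they call MixFM [1, Theorem 5.5]. Their proofs lift the model to a much larger space, bound its empirical Rademacher complexity, and quote a general theorem that relies on symmetrization and two concentration steps. Passing from predictions to the logistic loss also needs the contraction lemma. The MixFM proof adds a whitening transformation and a rank estimate, which turns out to be incorrect.

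We bound the generalization gap directly instead. Our contributions are as follows.

- We replace symmetrization, contraction and the Rademacher computation by a single induction on the sample size.
- We recover the FM bound with its stated constants, and improve its complexity term by a factor $\sqrt{2d}$, where $d$ is the embedding size.
- We prove the MixFM bound under its range hypothesis, taken literally. The proof does not use sparsity.
- We show that the MixFM bound fails under the broader reading of that hypothesis, and prove a replacement.

## 2 Related Work

Bounds for norm-constrained linear predictors are classical [4], [5], and the statement of our Lemma 4.1 is one of them. The usual proof combines symmetrization, the contraction lemma [6] and a second-moment computation; see [7], or [8] for a recent account. Our induction merges three known devices: the exchange of a training point with a test point from stability analysis [9], the comparison of two maximizers from the proof of the contraction lemma [6], [10], and the square-root potential of online linear optimization [11]. Only their combination is offered as a simplification.

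For quadratic models, Du and Lee [12] obtained width-independent bounds by passing to the Gram matrix of the weights. Our removal of $d$ is an elementary instance of that idea. Li and Lyu [13, Appendix D] also bound the Rademacher complexity of an FM-like model through its embedding norms.

For Mixup, Zhang et al. [14] bounded the complexity of generalized linear models by the rank of the second-moment matrix. Our Theorem 5.4 is the FM counterpart of their result. To control the rank, we use the classical dimension count behind Grothendieck's theorem on subspaces of bounded functions [15, Theorem 5.2].

## 3 Preliminaries

### 3.1 Factorization Machines

Let $z=(x,y)$ be a random example, where $x\in\mathbb R^m$, $\|x\|_\infty\le1$ and $\|x\|_0\le\tau$. Put $T=\tau(\tau-1)/2$. As in [1], the first-order term is omitted, so an FM is
$$f(x)=w_0+\sum_{i<j}\langle v_i,v_j\rangle x_ix_j,\qquad v_i\in\mathbb R^d .$$
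The bias $w_0$ is fixed. This is implicit in [1], since a free bias would make the Rademacher complexity infinite.

The lifted vector $u$ of [1] lists each product $x_ix_j$, $i<j$, exactly $d$ times and is padded with zeros. Write $\theta_{ijk}$ for the coefficient of the $k$-th copy. Let $g$ be the sigmoid function, so that $g'=g(1-g)$, and let $\Sigma_u=\mathbb E\,uu^T$. For $\gamma>0$, the classes studied in [1] are
$$
\begin{aligned}
\mathcal H_\gamma&=\Big\{\text{FMs with }\textstyle\sum_i\|v_i\|^2\le\gamma\Big\},\\
\mathcal H'_\gamma&=\{w_0+\theta^Tu:\ \|\theta\|\le\gamma\},\\
\widetilde{\mathcal H}_\gamma&=\{f=w_0+\theta^Tu:\ \mathbb E[g'(f)]\cdot\theta^T\Sigma_u\theta\le\gamma\}.
\end{aligned}
$$
The first two are identified in [1], and we treat both. The vector $\theta$ is otherwise unconstrained, as in the proofs there.

### 3.2 Generalization Gap

We call $f$ *$[0,1]$-valued* if $f(x)\in[0,1]$ on the support of $x$. For a class $\mathcal F$, let $\mathcal F^{[0,1]}$ be the set of its $[0,1]$-valued members.

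We allow any loss $\ell(t,y)$ that, for $t\in[0,1]$, is $1$-Lipschitz in $t$ and takes values in a fixed interval of length one. This includes the logistic loss $\ln(1+e^t)-yt$ with $y\in[0,1]$, whose values lie in $[\ln(1+e)-1,\ln(1+e)]$. It also includes $\ell(t,y)=t$, the case to which the general theorem quoted in [1] applies directly.

For an i.i.d. dataset $\mathcal D=\{z^1,\dots,z^n\}$, define
$$R(f)=\mathbb E\,\ell(f(x),y),\qquad \hat R(f)=\frac1n\sum_{i=1}^n\ell(f(x^i),y^i),\qquad \Delta(\mathcal F)=\sup_{f\in\mathcal F}\big(R(f)-\hat R(f)\big).$$

Throughout, $0<\delta<1$. We use McDiarmid's inequality [16] in the following form. Suppose a function of $n$ independent variables changes by at most $1/n$ when any one variable is changed. Then it exceeds its mean by more than $\sqrt{\ln(1/\delta)/(2n)}$ with probability at most $\delta$.

## 4 Methodology

Both generalization bounds come from the next lemma, applied with two different feature maps.

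**Lemma 4.1.** *Let $\phi(x)\in\mathbb R^p$ satisfy $\mathbb E\|\phi(x)\|^2\le\rho^2$. Let $\mathcal F$ be a set of $[0,1]$-valued functions $f_a=w_0+\langle a,\phi\rangle$ with $\|a\|\le B$. Then, with probability at least $1-\delta$,*
$$\Delta(\mathcal F)\le\frac{2B\rho}{\sqrt n}+\sqrt{\frac{\ln(1/\delta)}{2n}} .$$

The idea is to add a free linear term $\langle a,s\rangle$ inside the supremum. One sample can then be removed at the cost of moving $s$ to $s\pm2\phi(x)$, which raises $\|s\|^2$ by at most $4\rho^2$ on average.

## 5 Theoretical Results

Theorem 5.2, Corollary 5.3 and Theorem 5.5 imply the statements with the same numbers in [1], the last under the literal reading described below. The proofs are collected in Section 7.

### 5.1 Generalization Bound for Factorization Machines

**Definition 5.1 (Pair features).** Let $q(x)=(x_ix_j)_{i<j}$. Every function above has the form $w_0+\langle a,q(x)\rangle$, with $a_{ij}=\langle v_i,v_j\rangle$ or $a_{ij}=\sum_k\theta_{ijk}$.

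**Theorem 5.2.** *Let $(\mathcal F,B)$ be either $(\mathcal H_\gamma,\gamma/\sqrt2)$ or $(\mathcal H'_\gamma,\gamma\sqrt d)$. On every dataset, the empirical Rademacher complexity satisfies $\widehat{\Re}_{\mathcal D}(\mathcal F)\le B\sqrt{T/n}$.*

**Corollary 5.3.** *For the same pairs $(\mathcal F,B)$, with probability at least $1-\delta$,*
$$\Delta(\mathcal F^{[0,1]})\le 2B\sqrt{\frac Tn}+\sqrt{\frac{\ln(1/\delta)}{2n}} .$$

**Remark 1.** For $B=\gamma\sqrt d$ we have $B\sqrt{T/n}=\sqrt{\gamma^2d\tau(\tau-1)/(2n)}$, which is the quantity in [1]. Our confidence term is smaller than the term $3\sqrt{\ln(2/\delta)/(2n)}$ stated there. Thus the FM bound holds in full, whether the range condition is an assumption on the class or a restriction of it.

### 5.2 Generalization Bound for MixFM

Put $\kappa=(1+e)^2/e<5.09$ and $r=\operatorname{rank}\Sigma_u$. The hypothesis of [1, Theorem 5.5] is that the functions in $\widetilde{\mathcal H}_\gamma$ send all samples into $[0,1]$. Its conclusion is that, with probability at least $1-\delta$, all of them satisfy
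$$R(f)\le\hat R(f)+2\sqrt{\frac{\kappa\gamma T}{n}}+3\sqrt{\frac{\ln(2/\delta)}{2n}} .\tag{1}$$

We begin with a bound that makes no assumption on the class as a whole.

**Theorem 5.4.** *With probability at least $1-\delta$,*
$$\Delta\big(\widetilde{\mathcal H}_\gamma^{[0,1]}\big)\le2\sqrt{\frac{\kappa\gamma r}{n}}+\sqrt{\frac{\ln(1/\delta)}{2n}} .$$

The proof in [1] infers $r\le T$ from sparsity. This inference fails because different samples can activate different pairs. However, the range hypothesis itself controls $r$.

**Theorem 5.5.** *Suppose every $f\in\widetilde{\mathcal H}_\gamma$ is $[0,1]$-valued. Then $\gamma r\le1/16$ and, with probability at least $1-\delta$,*
$$\Delta(\widetilde{\mathcal H}_\gamma)\le3\sqrt{\frac{\ln(2/\delta)}{2n}} .$$
*In particular, (1) holds for all $f\in\widetilde{\mathcal H}_\gamma$.*

**Remark 2.** The hypothesis can be satisfied. Take $x$ uniform on $\{(0,0),(1,1)\}$, $w_0=1/2$ and $\gamma\le1/100$. A member $f=w_0+cx_1x_2$ has $\mathbb E g'(f)\ge1/(2\kappa)$, so $c^2\le4\kappa\gamma<1/4$.

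The hypothesis is nevertheless strong. If the data contain two one-hot fields, the products across those fields sum to $1$. Every sufficiently large constant $w_0+c$ then belongs to the class, because $c^2g'(w_0+c)\to0$.

One may therefore wish to read [1, Theorem 5.5] more broadly, as asserting (1) for all $f\in\widetilde{\mathcal H}_\gamma^{[0,1]}$ with no assumption on the other members. That statement is false.

**Proposition 5.6.** *Let $\gamma>0$, $d,n\ge1$, $w_0=1/2$ and $t=\min\{1/2,2\sqrt\gamma\}$. There is a distribution with $\tau=2$ and $\mathbb Ex=0$ such that, for every dataset of size $n$ drawn from it, some FM $f\in\widetilde{\mathcal H}_\gamma^{[0,1]}$ with embedding size $d$ has logistic gap $R(f)-\hat R(f)\ge t/4$.*

For example, take $\gamma=1/16$, $\delta=1/2$ and $n=1000$. Inequality (1) allows a gap of at most $0.115$, but a gap of at least $0.125$ occurs with probability one. The construction has $r=2n$, so for $\gamma\le1/16$ it matches the first term of Theorem 5.4 up to a constant factor.

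**Remark 3.** One could also require $\theta$ in $\widetilde{\mathcal H}_\gamma$ to come from embeddings, so that the range hypothesis concerns fewer functions. The bound on $\Delta$ in Theorem 5.5 then still holds for the logistic loss, provided the range condition is imposed at every $x$ with $\|x\|_\infty\le1$ and $\|x\|_0\le\tau$. If it is imposed only on the support, we claim just Theorem 5.4 for this variant.

The regularization formula [1, Theorem 5.4] is derived by a second-order approximation and serves to motivate $\widetilde{\mathcal H}_\gamma$. We neither use it nor reprove it.

## 6 Conclusion

One induction gives the generalization bounds for both FM and MixFM. For FM, sparsity and the embedding norm suffice, and the embedding size plays no role. For MixFM, the stated bound holds when the range hypothesis covers the whole class, because that hypothesis forces a small rank. Without it, the rank cannot be replaced by the number of active pairs.

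## 7 Detailed Proofs

**Proof of Lemma 4.1.** The gap is continuous in $a$, so its supremum may be taken over a countable dense set of coefficients. The failure event is then an increasing union of failure events for finite sets. Hence we may assume that $a$ ranges over a finite nonempty set.

Write $\ell_a(z)=\ell(f_a(x),y)$ and $R_a=R(f_a)$, so that
$$|\ell_a(z)-\ell_b(z)|\le|\langle a-b,\phi(x)\rangle| .\tag{2}$$
We show by induction on $k$ that, for every $s\in\mathbb R^p$,
$$M_k(s):=\mathbb E\max_a\Big[\langle a,s\rangle+\sum_{i=1}^k\big(R_a-\ell_a(z^i)\big)\Big]\le B\sqrt{\|s\|^2+4k\rho^2}.\tag{3}$$
For $k=0$ this is the Cauchy–Schwarz inequality.

For $k\ge1$, fix $z^1,\dots,z^{k-1}$ and let $G(c)=\langle c,s\rangle+\sum_{i<k}(R_c-\ell_c(z^i))$. Let $a(z)$ maximize $G(c)+R_c-\ell_c(z)$ over $c$, with ties broken in a fixed order. Take independent examples $z,z'$ and put $a=a(z)$, $b=a(z')$. Exchanging $z$ and $z'$ gives $\mathbb EG(a)=\mathbb EG(b)$ and $\mathbb ER_a=\mathbb E\ell_a(z')=\mathbb E\ell_b(z)$. Therefore
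$$
\begin{aligned}
\mathbb E\big[G(a)+R_a-\ell_a(z)\big]
&=\mathbb E\Big[\tfrac12\big(G(a)+G(b)\big)+\ell_b(z)-\ell_a(z)\Big]\\
&\le\mathbb E\Big[\tfrac12\big(G(a)+G(b)\big)+|\langle a-b,\phi(x)\rangle|\Big]\\
&\le\tfrac12\sum_{\pm}\mathbb E\max_c\big[G(c)\pm2\langle c,\phi(x)\rangle\big].
\end{aligned}
$$
For the last line, insert $a$ into one maximum and $b$ into the other, according to the sign of $\langle a-b,\phi(x)\rangle$.

Now average over $z^1,\dots,z^{k-1}$, which are independent of $x$. The induction hypothesis, concavity of the square root and the parallelogram law give
$$M_k(s)\le\tfrac12\sum_\pm\mathbb E\,M_{k-1}\big(s\pm2\phi(x)\big)\le B\sqrt{\|s\|^2+4\rho^2+4(k-1)\rho^2}.$$
This proves (3), so $\mathbb E\Delta(\mathcal F)=M_n(0)/n\le2B\rho/\sqrt n$. Changing one example changes $\Delta(\mathcal F)$ by at most $1/n$, and McDiarmid's inequality finishes the proof. ∎

**Proof of Theorem 5.2 and Corollary 5.3.** At most $T$ entries of $q(x)$ are nonzero, and each lies in $[-1,1]$. Thus $\|q(x)\|^2\le T$. For the two classes respectively, Cauchy–Schwarz gives
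$$\|a\|^2\le\sum_{i<j}\|v_i\|^2\|v_j\|^2\le\frac{\gamma^2}2,\qquad \|a\|^2\le d\sum_{i<j}\sum_k\theta_{ijk}^2\le d\gamma^2 .$$
So $\|a\|\le B$, and the corollary is Lemma 4.1 with $\phi=q$.

For the theorem, let $\sigma_i$ be independent uniform signs. The bias contributes zero in expectation, so
$$\widehat\Re_{\mathcal D}(\mathcal F)=\frac1n\mathbb E_\sigma\sup_a\Big\langle a,\sum_i\sigma_iq(x^i)\Big\rangle\le\frac Bn\Big(\mathbb E_\sigma\Big\|\sum_i\sigma_iq(x^i)\Big\|^2\Big)^{1/2}\le B\sqrt{\frac Tn}.\qquad∎$$

**Proof of Theorem 5.4.** The functions $\theta^Tu$ form an $r$-dimensional subspace of $L^2$. They are polynomials in $x$, so two that agree almost surely agree on the whole support. Choose an orthonormal basis $\phi=(\phi_1,\dots,\phi_r)$ of this subspace. Then $\mathbb E\|\phi\|^2=r$, and on the support
$$\widetilde{\mathcal H}_\gamma=\{f=w_0+\langle a,\phi\rangle:\ \mathbb E[g'(f)]\cdot\|a\|^2\le\gamma\}.\tag{4}$$
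Since $g'\ge1/\kappa$ on $[0,1]$, every $[0,1]$-valued member has $\|a\|^2\le\kappa\gamma$. Apply Lemma 4.1 with $B^2=\kappa\gamma$ and $\rho^2=r$. ∎

**Proof of Theorem 5.5.** Since $g'\le1/4$ everywhere, the class (4) contains every function with $\|a\|\le2\sqrt\gamma$. At a point $x$ of the support, the values of these functions fill an interval of length $4\sqrt\gamma\,\|\phi(x)\|$. By hypothesis this length is at most $1$. Squaring and taking expectations gives $16\gamma r\le1$.

The bound in Theorem 5.4 is therefore at most
$$\frac{\sqrt{\kappa/2}+\sqrt{\ln(1/\delta)}}{\sqrt{2n}}\le\frac{\sqrt{8\ln2}+\sqrt{\ln(1/\delta)}}{\sqrt{2n}}\le3\sqrt{\frac{\ln(2/\delta)}{2n}} .\tag{5}$$
The last step is Cauchy–Schwarz for the vectors $(\sqrt8,1)$ and $(\sqrt{\ln2},\sqrt{\ln(1/\delta)})$. ∎

This completes the proofs of the bounds in [1]. The remaining two arguments concern the alternative readings.

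**Proof of Proposition 5.6.** Let $m=4n$ and $y=1$. To draw $x$, choose $j$ uniformly from $\{1,\dots,2n\}$, set $x_{2j-1}$ and $x_{2j}$ equal to a common uniform sign, and set all other coordinates to zero.

Given the dataset, put $s_j=1$ if block $j$ occurs in it and $s_j=-1$ otherwise. Fix a unit vector $\omega\in\mathbb R^d$ and take $v_{2j-1}=\sqrt t\,\omega$ and $v_{2j}=s_j\sqrt t\,\omega$. The resulting FM equals $1/2+s_jt$ on block $j$. It lies in $[0,1]$ at every $2$-sparse point of $[-1,1]^m$. It belongs to $\widetilde{\mathcal H}_\gamma$ because $\mathbb E[g'(f)]\cdot\mathbb E(f-w_0)^2\le t^2/4\le\gamma$.

Every training example has prediction $1/2+t$. A fresh example has prediction $1/2-t$ with probability at least $1/2$. On $[0,1]$, the loss $\ell(\cdot,1)$ has derivative at most $-1/(1+e)<-1/4$. Hence $R(f)-\hat R(f)\ge\frac12\cdot\frac{2t}{4}=t/4$. ∎

**Proof of Remark 3.** We may assume $2\le\tau\le m$, since $\tau$ can be replaced by $\min\{\tau,m\}$ and $\tau\le1$ gives $r=0$. Put $N=m(m-1)/2\ge r$.

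Let $\xi$ have a uniformly random support of size $\tau$, with independent uniform signs on it. The entries of $q(\xi)$ are orthogonal and have second moment $T/N$. Thus $\mathbb E_\xi\langle q(\xi),q(x)\rangle^2\le T^2/N$ for each $x$, and we can fix $\xi$ with $\mathbb E_x\langle q(\xi),q(x)\rangle^2\le T^2/N$.

Take $v_i=\sqrt c\,\xi_i\omega$, where $\omega$ is a unit vector and $c=2\sqrt{\gamma N}/T$. This FM has $\mathbb E(f-w_0)^2\le4\gamma$, so it belongs to the class. The range condition gives $1\ge f(\xi)-f(0)=2\sqrt{\gamma N}$, and hence $\gamma r\le1/4$.

On $[0,1]$ the logistic loss is $L$-Lipschitz with $L=e/(1+e)$, so (2) holds with $L\phi$ in place of $\phi$. The first term of Theorem 5.4 improves accordingly to $2L\sqrt{\kappa\gamma r/n}\le\sqrt{e/n}$. Since $2e<8\ln2$, the last inequality of (5) applies. ∎
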